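\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\gcr}{\mathrm{gcr}}
\newcommand{\mlt}{\mathrm{mlt}}
\newcommand{\wmlt}{\mathrm{wmlt}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\LG}{\mathcal{L}_G}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\cart}{\mathbin{\square}}

\title{Universality of maximum likelihood thresholds\\ for colored Gaussian graphical models}
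\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum likelihood threshold (MLT) of a colored Gaussian graphical model is the least number of observations for which the maximum likelihood estimator exists almost surely. Homs, Kuznetsova and Stolz characterized it by a kernel condition, which places it between the weak threshold and the generic completion rank. They left open how to compute it and when it reaches the upper bound. We show that the kernel condition encodes arbitrary systems of strict polynomial inequalities. For any such system and any $g\geq2$, we construct a connected graph with a single vertex color and generic completion rank $g$, whose MLT is $g$ if the system is solvable and $1$ otherwise. We deduce that deciding whether the MLT exceeds a given number is complete for the existential theory of the reals, and that approximating it on $m$ vertices within a factor $m^{1-\varepsilon}$ is equally hard. Every ordered triple of positive integers occurs as the three thresholds of a colored graph. When only the vertices carry symmetry constraints, we give a combinatorial criterion, testable in polynomial time, for one observation to suffice. It disproves the conjecture of Homs, Kuznetsova and Stolz on odd cycles, for which we determine the correct statement.
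\end{abstract}

\section{Introduction}

A Gaussian graphical model prescribes zeros in the concentration matrix of a normal distribution. Its maximum likelihood estimator (MLE) can exist with far fewer observations than variables. The maximum likelihood threshold $\mlt(G)$ is the least sample size for which the MLE exists with probability one. The weak threshold $\wmlt(G)$ asks only for positive probability, and the generic completion rank $\gcr(G)$ is an algebraic upper bound that can be computed in randomized polynomial time. \emph{Colored Gaussian graphical models} (CGGMs) \cite{HL} require in addition that entries of the same color be equal.

Thresholds of uncolored graphs have been bounded by treewidth \cite{Buhl}, elimination \cite{Uhler} and rigidity \cite{GS,BDG}. Blekherman and Sinn \cite{BS} showed that $\mlt$ and $\gcr$ differ for large balanced complete bipartite graphs, whereas they agree for generic linear concentration models \cite{BGT}. For CGGMs, small cases were computed in \cite{Uhler}, and the general problem is posed in \cite[Section 4.1]{Ber}. The closest work to ours is that of Homs, Kuznetsova and Stolz \cite{HKS}. Extending \cite{BS}, they characterize all three thresholds by kernel conditions, which give
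\begin{equation}\label{eq:chain}
\wmlt(G)\leq\mlt(G)\leq\gcr(G).
\end{equation}
They show that an even cycle with one vertex color and distinct edge colors has $\mlt=1$ and $\gcr=2$, and conjecture that $\mlt=1$ for odd cycles too. They leave open whether the MLT can be computed efficiently, and whether equality in \eqref{eq:chain} can be read from the coloring.

We determine which values these characterizations allow and how hard the one for the MLT is to decide. Our results are as follows.
\begin{itemize}
\item \emph{Universality.} For any system of strict polynomial inequalities and any $g\geq2$, there is a connected graph with one vertex color whose triple $(\wmlt,\mlt,\gcr)$ is $(1,g,g)$ if the system is solvable and $(1,1,g)$ otherwise. Its number of vertices is linear in $g$ (Theorem~\ref{thm:main}). It follows that \eqref{eq:chain} is the only relation among the three thresholds (Corollary~\ref{cor:triples}).
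\item \emph{Exact complexity.} For every fixed $n\geq1$, deciding $\mlt(G)>n$ is $\ER$-complete, and so is deciding $\mlt(G)=\gcr(G)$. On $m$ vertices it is $\ER$-hard to distinguish $\mlt(G)=1$ from $\mlt(G)\geq m^{1-\varepsilon}$, although $1\leq\mlt(G)\leq m$ always holds (Theorem~\ref{thm:complexity}). The probability that the MLE fails to exist can be positive but doubly exponentially small (Proposition~\ref{prop:rare}).
\item \emph{A tractable case.} For all graphs with distinct edge colors and arbitrary vertex colors, we characterize $\mlt(G)=1$ by a matching condition (Theorem~\ref{thm:vertex}). The conjecture on odd cycles fails for every odd length, and it holds exactly when some edge color is repeated (Corollary~\ref{cor:cycles}).
\end{itemize}

\section{Geometry of MLE non-existence}

In this section, we fix notation and recall the characterization on which everything else rests. A \emph{colored graph} $G=(V,E,\lambda)$ has $m$ vertices and a coloring $\lambda$ of $V\sqcup E$ in which no color is shared by a vertex and an edge. The space $\LG$ consists of the real symmetric $m\times m$ matrices that vanish on non-edges and are constant on each color class, where vertices index the diagonal. The concentration matrices of the model are the positive definite (PD) elements of $\LG$. A sample of size $n$ is a matrix $X\in\R^{m\times n}$.

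\begin{definition}
An \emph{obstruction} for $X$ is a non-zero positive semidefinite (PSD) matrix $K\in\LG$ with $KX=0$. We write $\cF_n(G)\subseteq\R^{m\times n}$ for the set of samples that have an obstruction.
\end{definition}

The MLE exists if and only if $X\notin\cF_n(G)$; see \cite[Theorem 2.1]{BGT}. The set $\cF_n(G)$ is semialgebraic. Hence it has empty interior if and only if it has measure zero, if and only if a generic $X$ avoids it.

\begin{theorem}[{\cite[Theorem 3.4]{HKS}}]\label{thm:HKS}
Let $G$ be a colored graph.
\begin{enumerate}
\item $\gcr(G)$ is the least $n$ such that $K\mapsto KX$ is injective on $\LG$ for some, equivalently for generic, $X\in\R^{m\times n}$.
\item $\mlt(G)$ is the least $n$ such that $\cF_n(G)$ has empty interior.
\item $\wmlt(G)$ is the least $n$ such that $\cF_n(G)\neq\R^{m\times n}$.
\end{enumerate}
\end{theorem}

Each of the three properties persists when $n$ grows. Suppose that $G$ has a single vertex color. Then every obstruction has positive diagonal, and we scale it to have \emph{unit diagonal}. In particular, a coordinate vector has no obstruction, so $\wmlt(G)=1$, as observed in \cite[Proposition 3.25]{HKS}.

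\section{A spectral approach to ML thresholds}

The goal of this section is our main result.

\begin{theorem}\label{thm:main}
Let $\Phi$ be a system of strict polynomial inequalities with integer coefficients, of encoding length $\ell$, and let $g\geq2$. In time polynomial in $\ell$ and $g$ one can construct a connected colored graph $G$, with a single vertex color and at most $g\cdot\ell^{O(1)}$ vertices, such that
\[
\wmlt(G)=1,\qquad \gcr(G)=g,\qquad
\mlt(G)=\begin{cases} g&\text{if $\Phi$ has a real solution,}\\ 1&\text{otherwise.}\end{cases}
\]
\end{theorem}

We first rewrite $\Phi$ as a list of comparisons between smallest eigenvalues. In an obstruction, positive semidefiniteness bounds a smallest eigenvalue from below, and a kernel vector bounds one from above. To put a whole open set of samples in the kernel we need many free entries. We prevent them from spoiling the comparisons by letting the same free entries appear in both bounds.

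\subsection{From polynomial inequalities to eigenvalue comparisons}

\begin{definition}
A \emph{basic system} is a finite list of inequalities of the forms
\[
u+v<w,\qquad u+v>w,\qquad uv<w^2,\qquad uv>w^2,
\]
where $u,v,w$ are variables, not necessarily distinct. It is \emph{feasible} if it has a solution in positive real numbers.
\end{definition}

\begin{lemma}\label{lem:basic}
From $\Phi$ one can compute in polynomial time a basic system that is feasible if and only if $\Phi$ has a real solution.
\end{lemma}

\begin{proof}
Evaluate the polynomials of $\Phi$ by a circuit of polynomial size with gates $+,-,\times$, whose inputs are the variables and $1$. Write each variable as a difference of two positive variables, and write $1=(1+1)-1$. Propagate such pairs through the circuit; for instance, $(a-b)(c-d)=(ac+bd)-(ad+bc)$. Then $\Phi$ becomes a list of requirements $\gamma<\gamma'$ between nodes of a circuit with positive inputs and gates $+,\times$ only.

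For each gate $\gamma=\alpha\circ\beta$, introduce positive variables $\underline\gamma,\overline\gamma$ and impose
\[
\underline\gamma<\underline\alpha\circ\underline\beta,\qquad
\overline\gamma>\overline\alpha\circ\overline\beta.
\]
For an input, both symbols denote the input itself. Replace each requirement $\gamma<\gamma'$ by $\overline\gamma<\underline{\gamma'}$. By monotonicity, a positive solution satisfies $\underline\gamma\leq\gamma\leq\overline\gamma$ at every node, so its inputs meet the requirements. Conversely, if the inputs meet the requirements, choose the new variables gate by gate, sufficiently close to the true values.

Now replace the constant $1$ by a variable $o$, and replace each product inequality $w\lessgtr uv$ by $ow\lessgtr uv$. All inequalities are homogeneous, so any positive solution can be scaled to $o=1$. Finally, using a new variable $w$ each time, replace $ab<cd$ by $ab<w^2<cd$, and replace $u<v$ by $u+w<v$.
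\end{proof}

A \emph{pattern} is a symmetric matrix with zero diagonal, each entry of which is zero or a variable. Variables may repeat. A pattern $A$ is the same thing as a colored graph with one vertex color: $\LG$ consists of the matrices $\kappa I+A$, as $\kappa$ and the variables range over $\R$. We use the same letter for a pattern and for its value under an assignment. Let
\[
h(A)=-(\text{smallest eigenvalue of }A)\geq0.
\]
Thus $I+A$ is PSD if and only if $h(A)\leq1$, and PD if and only if $h(A)<1$.

Write $O_k$ and $J_k$ for the $k\times k$ zero and all-ones matrices. If $A,B$ are patterns, then so are $A\oplus B$, $J_2\otimes A$ and the Cartesian product $A\cart B=A\otimes I+I\otimes B$. Let $\st(u_1,\dots,u_k)$ be the star with edge variables $u_1,\dots,u_k$. Their spectra give
\begin{equation}\label{eq:h}
\begin{aligned}
h(A\oplus B)&=\max\{h(A),h(B)\},& h(A\cart B)&=h(A)+h(B),\\
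h(J_2\otimes A)&=2h(A),& h(\st(u_1,\dots,u_k))&=(u_1^2+\dots+u_k^2)^{1/2}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:compare}
Let $\Psi$ be a basic system, and let $q$ be its number of variables plus its number of inequalities. There are connected bipartite patterns $A_j^\circ,B_j^\circ$, for $j\in[q]$, each on at most five vertices, such that a real assignment satisfies
\[
h(B_j^\circ)<h(A_j^\circ)\qquad\text{for all }j\in[q]
\]
if and only if its absolute values form a positive solution of $\Psi$.
\end{lemma}

\begin{proof}
For each variable $u$, the comparison $h(O_1)<h(\st(u))$ says that $|u|>0$. For $u+v\lessgtr w$, compare $\st(u)\cart\st(v)$ with $\st(w)$. For $uv\lessgtr w^2$, compare $\st(u)\cart\st(v)$ with $\st(u,v,w,w)$, since
\[
|uv|\lessgtr w^2\iff |u|+|v|\lessgtr(u^2+v^2+2w^2)^{1/2}.\qedhere
\]
\end{proof}

\subsection{Frames and stable obstructions}

Fix $g\geq2$ and put $N=g-1$. We need a set of free entries that can absorb any small change in $N$ observations, but that is forced to vanish by $g$ observations.

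\begin{definition}
The \emph{frame} $H$ is the graph on $[2g]$ in which the \emph{core} vertices $1,\dots,g$ form a clique and each \emph{outer} vertex $g+1,\dots,2g$ is adjacent exactly to the core. An \emph{extension} of $H$ is obtained by adding zero or more vertices, each adjacent to exactly $N$ core vertices and to no other vertex.
\end{definition}

The matrix
\[
C=\begin{pmatrix}\frac14(I_g+3J_g)&-\frac12I_g\\[2pt]-\frac12I_g&I_g\end{pmatrix}
\]
has unit diagonal and vanishes on the non-edges of $H$. The Schur complement of its lower block is $\frac34J_g$. Hence $C$ is PSD, $h(C-I)=1$, and $\ker C$ is the column span of
\[
X_H=\begin{pmatrix}Z\\ Z/2\end{pmatrix},
\]
where the columns of $Z\in\R^{g\times N}$ are a basis of $(1,\dots,1)^\perp$. Up to scaling, the only linear relation among the rows of $Z$ is that they sum to zero.

Let $H'$ be an extension with $M$ vertices and let $\F\in\{\R,\C\}$. We denote by $\cE_\F(H')$ the real vector space of Hermitian $M\times M$ matrices over $\F$ with zero diagonal that are supported on the edges of $H'$. For $X\in\F^{M\times N}$ of rank $N$, put
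\[
\cT(X)=\{Y\in\F^{M\times N}: X^*Y\text{ is Hermitian}\}.
\]
Since $Y\mapsto X^*Y$ is onto, the real codimension of $\cT(X)$ equals the dimension of the space of skew-Hermitian $N\times N$ matrices. Also, $KX\in\cT(X)$ for every Hermitian $K$.

The next lemma adapts two standard arguments from rigidity theory: deletion of vertices of small degree, as in \cite{GS}, and persistence of a PSD stress of maximal rank under transversality, as in \cite[Proposition 3.16]{BGT}. Here the diagonal must stay fixed.

\begin{lemma}\label{lem:frame}
Let $H'$ be an extension of $H$ with $M$ vertices, and let $\cE=\cE_\F(H')$.
\begin{enumerate}
\item If any $g$ rows of $X\in\F^{M\times g}$ are linearly independent, then $E\mapsto EX$ is injective on $\cE$.
\item Let $K_0$ be a real PSD matrix whose kernel is the column span of a matrix $X_0\in\R^{M\times N}$ that restricts to $X_H$ on the frame. Let $\varepsilon>0$. For all Hermitian $K$ and all $X\in\F^{M\times N}$ sufficiently close to $K_0$ and $X_0$, there is $E\in\cE$ with $\|E\|<\varepsilon$ such that $K+E$ is PSD and $(K+E)X=0$.
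\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $EX=0$, then every row of $E$ with at most $g$ non-zero entries vanishes. This applies first to the vertices outside the core, and then to the core.

(2) We first show that $\cE X_0=\cT(X_0)$. Let $Y$ be orthogonal to $\cE X_0$ for the real part of the trace inner product. Denote the rows of $X_0$ and $Y$ by $x_i$ and $y_i$. Orthogonality means that
\begin{equation}\label{eq:flex}
x_iy_j^*+y_ix_j^*=0\qquad\text{for every edge $ij$ of }H'.
\end{equation}
For an outer vertex $j$, summing over the core gives $(\sum_{i\leq g}y_i)x_j^*=0$. The outer rows span $\F^N$, so $\sum_{i\leq g}y_i=0$. Therefore $y_i=x_iR$ on the core, for some $N\times N$ matrix $R$.

By \eqref{eq:flex}, $x_i(R+R^*)x_j^*=0$ for distinct core vertices $i,j$. Summing over the core vertices $j\neq i$ gives the same equation for $j=i$. Thus $R^*=-R$. For any other vertex $j$, equation \eqref{eq:flex} now reads $x_i(y_j-x_jR)^*=0$ for at least $N$ core vertices $i$. These $x_i$ span $\F^N$, so $y_j=x_jR$. Hence $Y=X_0R$ with $R$ skew-Hermitian. The codimension of $\cE X_0$ is therefore at most that of $\cT(X_0)$, and the two spaces agree.

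The rank of $E\mapsto EX$ is lower semicontinuous in $X$ and is bounded by the constant $\dim\cT(X)$. So near $X_0$ this map has constant rank and image $\cT(X)$, and its pseudoinverse is continuous. Let $E$ be the solution of least norm of $EX=-KX$. It tends to zero as $(K,X)\to(K_0,X_0)$. Close to this limit, $K+E$ has $M-N$ positive eigenvalues and annihilates the $N$ independent columns of $X$, so it is PSD.
\end{proof}

\subsection{The colored graph of a basic system}

Let $\Psi$ be a basic system, with patterns $A_j^\circ,B_j^\circ$ from Lemma~\ref{lem:compare}. Introduce new variables $s_1,\dots,s_q$ and put
\[
A_j=A_j^\circ\cart\st(s_j),\qquad B_j=B_j^\circ\cart\st(s_j).
\]
These patterns are bipartite, have at most ten vertices, and satisfy
\begin{equation}\label{eq:gap}
h(A_j)-h(B_j)=h(A_j^\circ)-h(B_j^\circ).
\end{equation}
We call the $s_j$ and the variables of $\Psi$ \emph{primary}. The graph $G=G(\Psi,g)$ is assembled from three kinds of blocks.

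\paragraph{Comparison blocks.} For $j\in[q]$, choose a root vertex of $A_j$. Let $\widehat A_j$ be the direct sum of $2g$ copies of $A_j$, and identify the root of the $i$-th copy with vertex $i$ of a frame. Join each non-root vertex of the $i$-th copy to $N$ core vertices different from $i$. This gives an extension $H_j$ of the frame with no edge inside a copy. Let $E_j$ be the pattern with a new variable on each edge of $H_j$. The block is the pattern
\[
P_j=\widehat A_j+E_j.
\]

\paragraph{The control block.} Put
\[
D=O_1\ \oplus\bigoplus_{u\text{ primary}}\st(u)\ \oplus\ \bigoplus_{j=1}^q\bigl((B_j\cart E_j)\oplus(J_2\otimes E_j)\bigr).
\]
By \eqref{eq:h}, the matrix $I+D$ is PSD if and only if
\begin{equation}\label{eq:control}
|u|\leq1\ \text{ for all primary }u,\qquad h(B_j)+h(E_j)\leq1\ \text{ and }\ h(E_j)\leq\tfrac12\ \text{ for all }j\in[q].
\end{equation}
It is PD if and only if all these inequalities are strict. Take a new frame and join every vertex of $D$ to its first $N$ core vertices. Let $E_0$ have a new variable on each edge of the resulting extension $H_0$. The block is
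\[
P_0=(O_{2g}\oplus D)+E_0.
\]
Note that $D$ is a principal submatrix of $P_0$, and that the variables of $E_0$ occur nowhere else.

\paragraph{The linking block.} This block serves only to make $G$ connected. Let $Q$ be the pattern on $\mathbb Z_3\times[2g]$ with three new variables $k_{ij,c}$, $c\in\mathbb Z_3$, for each edge $ij$ of $H$ with $i<j$. The entry between $(a,i)$ and $(b,j)$ is $k_{ij,b-a}$. Then $Q$ is connected, and it commutes with the permutation matrix $\Pi$ of the shift $(a,i)\mapsto(a+1,i)$.

We decompose $Q$ by the discrete Fourier transform. Let $\zeta$ be a primitive cube root of unity. Define $E'\in\cE_\R(H)$ and $E''\in\cE_\C(H)$ by $E'_{ij}=\sum_ck_{ij,c}$ and $E''_{ij}=\sum_c\zeta^{-c}k_{ij,c}$ for $i<j$. For a real matrix $X$ with row blocks $X^{(a)}$, $a\in\mathbb Z_3$, put $X'=\sum_aX^{(a)}$ and $X''=\sum_a\zeta^aX^{(a)}$. The maps $Q\mapsto(E',E'')$ and $X\mapsto(X',X'')$ are real linear isomorphisms onto $\cE_\R(H)\times\cE_\C(H)$ and $\R^{2g\times n}\times\C^{2g\times n}$. Moreover,
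\begin{equation}\label{eq:fourier}
(QX)'=E'X',\qquad (QX)''=E''X'',\qquad Q\text{ is unitarily similar to }E'\oplus E''\oplus\overline{E''}.
\end{equation}

\begin{definition}
The graph $G(\Psi,g)$ has one vertex color. Its pattern is obtained from $P_0\oplus\dots\oplus P_q\oplus Q$ by joining a fixed vertex $v_0$ of $Q$ to every vertex outside $Q$, with the same new variable $z$ on all these edges.
\end{definition}

This graph is connected and can be written down in polynomial time. Each comparison block has at most $20g$ vertices, and there are at most $2q$ primary variables. Hence
\begin{equation}\label{eq:size}
m\leq(20+200+40)gq+4q+1+8g\leq300gq.
\end{equation}

\begin{lemma}\label{lem:split}
For generic $x\in\R^m$, every $K\in\LG$ with $Kx=0$ has $z=0$.
\end{lemma}

\begin{proof}
Let $\kappa$ be the diagonal entry of $K$ and let $x_Q$ be the restriction of $x$ to $Q$. The rows indexed by $Q$ give
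\[
(\kappa I+Q)x_Q+z\Bigl(\sum_{v\notin Q}x_v\Bigr)e_{v_0}=0.
\]
Take the inner product with $y=(\Pi-\Pi^t)x_Q$. The first term vanishes, because $(\Pi^t-\Pi)(\kappa I+Q)$ is skew-symmetric. So $z\,y_{v_0}\sum_{v\notin Q}x_v=0$, and the coefficient of $z$ is a non-zero polynomial in $x$.
\end{proof}

\subsection{The thresholds of the construction}

Throughout this subsection, $G=G(\Psi,g)$.

\begin{proposition}\label{prop:gcr}
$\gcr(G)=g$.
\end{proposition}

\begin{proof}
Let $X\in\R^{m\times g}$ be generic, and let $K\in\LG$ satisfy $KX=0$. Lemma~\ref{lem:split} gives $z=0$. Any row of $K$ with at most $g$ non-zero entries vanishes. The row of the summand $O_1$ of $D$ contains only $\kappa$ and $N$ entries of $E_0$, so $\kappa=0$. A row of the summand $\st(u)$ then contains only $u$ and $N$ entries of $E_0$, so every primary variable vanishes. For $j\geq1$ we now have $P_j=E_j$, and Lemma~\ref{lem:frame}(1) gives $E_j=0$. Thus $D=0$, and the same lemma gives $E_0=0$. Together with \eqref{eq:fourier}, it also gives $E'=E''=0$. Hence $K=0$ and $\gcr(G)\leq g$.

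For the lower bound, note that $\LG$ contains a copy of $\cE_\R(H)$ supported on the frame of $P_0$. Its dimension is
\[
\binom g2+g^2=2gN-\binom N2+1.
\]
For generic $X\in\R^{2g\times N}$, the map $E\mapsto EX$ sends this space into $\cT(X)$, which has dimension $2gN-\binom N2$. So it is not injective, and $\gcr(G)>N$.
\end{proof}

For $x\in\R^m$ and $j\in[q]$, let $\xi_j$ be the restriction of $x$ to $P_j$. Let $\xi_j',\xi_j''$ be its restrictions to the two sides of a fixed bipartition of $\widehat A_j$. When $\xi_j\neq0$, put
\[
\beta_j(x)=\frac{2\|\xi_j'\|\,\|\xi_j''\|}{\|\xi_j\|^2}.
\]
For generic $x$ the two norms differ, so $\beta_j(x)<1$. This imbalance is the mechanism behind the even cycles of \cite[Proposition 3.26]{HKS}. Here it makes the eigenvalue comparisons strict.

\begin{proposition}\label{prop:sound}
For generic $x\in\R^m$, every obstruction for $x$ with unit diagonal satisfies \eqref{eq:control} and
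\begin{equation}\label{eq:sound}
\beta_j(x)\,h(A_j)\geq\max\{h(B_j),\tfrac12\}\qquad\text{for all }j\in[q],
\end{equation}
and the absolute values of its variables give a positive solution of $\Psi$. In particular, if $\Psi$ is not feasible, then $\mlt(G)=1$.
\end{proposition}

\begin{proof}
The obstruction has $I+D$ as a principal submatrix, which gives \eqref{eq:control}. By Lemma~\ref{lem:split}, $(I+\widehat A_j+E_j)\xi_j=0$. Since $\widehat A_j$ is bipartite, its off-diagonal block has operator norm $h(\widehat A_j)=h(A_j)$. Therefore
\[
0=\xi_j^t(I+\widehat A_j+E_j)\xi_j\geq(1-h(E_j))\|\xi_j\|^2-2h(A_j)\|\xi_j'\|\,\|\xi_j''\|.
\]
Thus $\beta_j(x)h(A_j)\geq1-h(E_j)$, and \eqref{eq:control} gives \eqref{eq:sound}. It follows that $h(A_j)>0$, and then $h(B_j)<h(A_j)$ because $\beta_j(x)<1$. Now apply \eqref{eq:gap} and Lemma~\ref{lem:compare}.
\end{proof}

\begin{proposition}\label{prop:complete}
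If $\Psi$ is feasible, then $\cF_N(G)$ has non-empty interior.
\end{proposition}

\begin{proof}
We construct one obstruction and then show that it survives perturbation of the sample. Set $\kappa=1$ and $z=0$. Take a positive solution of $\Psi$. By homogeneity, we may scale it so that all its coordinates and all $h(A_j^\circ)$ are less than $1$. For small $\eta>0$, put
\[
s_j=1-h(A_j^\circ)-\eta\in(0,1).
\]
Then $I+A_j$ is PD with smallest eigenvalue $\eta$.

The pattern $A_j^\circ$ is connected and bipartite, and its edge values are positive. Changing the signs of its Perron vector on one side gives a unit eigenvector $v^\circ$ for $-h(A_j^\circ)$ with no zero entry. So $v=v^\circ\otimes(1,-1)^t/\sqrt2$ is a unit eigenvector of $I+A_j$ for $\eta$, and it does not depend on $\eta$. The Schur complement of $I+A_j$ onto its root $r$ satisfies
\[
0<\sigma_j=\frac1{((I+A_j)^{-1})_{rr}}\leq\frac{\eta}{v_r^2}.
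\]
By \eqref{eq:gap}, the positive number $h(A_j)-h(B_j)$ does not depend on $\eta$ either. Fix $\eta$ so small that
\begin{equation}\label{eq:sigma}
\sigma_j<\min\{h(A_j)-h(B_j),\tfrac12\}\qquad\text{for all }j\in[q].
\end{equation}

For $j\geq1$, let $E_j$ equal $\sigma_j(C-I)$ on the frame and zero elsewhere. In $K_j=I+P_j$, the principal submatrix on the non-root vertices is PD. Its Schur complement is $\sigma_jI+\sigma_j(C-I)=\sigma_jC$. Hence $K_j$ is PSD, and its kernel is the column span of a matrix $X_j$ that restricts to $X_H$ on the frame.

We have $h(E_j)=\sigma_j$ and $h(A_j)<1$. So \eqref{eq:sigma} makes all inequalities in \eqref{eq:control} strict, and $I+D$ is PD. Let $E_0$ equal $C-I$ on the frame and zero elsewhere. Then $K_0=I+P_0=C\oplus(I+D)$ is PSD. Its kernel is the column span of the matrix $X_0$ obtained by padding $X_H$ with zero rows.

Now let $\widetilde X_0,\dots,\widetilde X_q$ be any matrices sufficiently close to $X_0,\dots,X_q$. For $j\geq1$, Lemma~\ref{lem:frame}(2) gives a small change in the variables of $E_j$ after which $I+P_j$ is PSD and annihilates $\widetilde X_j$. This affects no other comparison block, and it moves $I+P_0$ only slightly. We may therefore apply Lemma~\ref{lem:frame}(2) to the perturbed matrix $I+P_0$. It gives a change in $E_0$ after which $I+P_0$ is PSD and annihilates $\widetilde X_0$. This last change affects no other block.

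It remains to treat $Q$. Apply Lemma~\ref{lem:frame}(2) to $H$ and the matrix $C$, once over $\R$ and once over $\C$. For all $X',X''$ near $X_H$, we obtain PSD matrices $I+E'$ and $I+E''$ that annihilate $X'$ and $X''$. By \eqref{eq:fourier}, each sample in a non-empty open subset of $\R^{6g\times N}$ is annihilated by a PSD matrix $I+Q$. The product of the open sets found for the individual blocks lies in $\cF_N(G)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Convert $\Phi$ to a basic system $\Psi$ by Lemma~\ref{lem:basic}, and take $G=G(\Psi,g)$. The size bound is \eqref{eq:size}. There is one vertex color, so $\wmlt(G)=1$, and $\gcr(G)=g$ by Proposition~\ref{prop:gcr}. If $\Phi$ has no solution, then $\mlt(G)=1$ by Proposition~\ref{prop:sound}. Otherwise $g-1<\mlt(G)\leq g$ by Proposition~\ref{prop:complete} and \eqref{eq:chain}.
\end{proof}

\begin{corollary}\label{cor:triples}
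For all integers $1\leq a\leq b\leq c$, there is a colored graph on $O(c)$ vertices with $(\wmlt,\mlt,\gcr)=(a,b,c)$.
\end{corollary}

\begin{proof}
The uncolored complete graph on $a$ vertices has triple $(a,a,a)$. If $b\geq2$, then $G(\{u+u>u\},b)$ has triple $(1,b,b)$. If $c\geq2$, then $G(\{u+u<u\},c)$ has triple $(1,1,c)$. Take the disjoint union of these graphs, with disjoint sets of colors. Then $\LG$ is a direct sum, so by Theorem~\ref{thm:HKS} each threshold is the maximum over the parts.
\end{proof}

\section{Computational complexity of ML thresholds}

The class $\ER$ consists of the decision problems that reduce in polynomial time to the truth of an existential sentence over the reals. It satisfies $\mathrm{NP}\subseteq\ER\subseteq\mathrm{PSPACE}$. Solvability of a system of strict polynomial inequalities is $\ER$-complete \cite{SS}; see also \cite[Proposition 3.5]{Mat}.

\subsection{An existential characterization}

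Part (2) of Theorem~\ref{thm:HKS} refers to open sets of samples. It can be replaced by a condition on finitely many explicit translates of one sample. The method is Koiran's elimination of generic quantifiers \cite{Koiran}, and we include the argument in the form we need.

\begin{proposition}\label{prop:witness}
There is a polynomial $p$ with positive integer coefficients and the following property. Let $1\leq n\leq m$, and put $M=mn$, $\Delta=2^{p(m)}$ and $\tau_0=2^{-2\Delta}$. Let $U_0,\dots,U_M\in\R^{m\times n}$ have as entries the numbers $\tau_0^{\Delta^k}$, $0\leq k<M(M+1)$, each used once. Then, for every colored graph $G$ on $m$ vertices,
\[
\mlt(G)>n\iff\text{there is an $X$ such that }X+U_0,\dots,X+U_M\in\cF_n(G).
\]
\end{proposition}

\begin{proof}
Let $\cZ\subseteq\R^{M(M+1)}$ be the set of tuples $(Y_0,\dots,Y_M)$ for which some $X$ has $X+Y_i\in\cF_n(G)$ for all $i$. If $\cF_n(G)$ has an interior point, then $\cZ$ is a neighborhood of $0$. Otherwise $\dim\cZ\leq M+(M+1)(M-1)<M(M+1)$, so $\cZ$ has empty interior.

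The set $\cZ$ is defined by an existential formula of length $m^{O(1)}$, since an obstruction can be written as $K=R^tR\in\LG$ with $\operatorname{tr}K=1$. Eliminating one block of quantifiers gives a description by signs of non-zero integer polynomials whose degrees and coefficient bit sizes are at most $2^{m^{O(1)}}$ \cite[Theorem 14.16]{BPR}. Choose $p$ so that $\Delta$ exceeds these bounds.

Restrict any of these polynomials to the curve $\gamma(\tau)=(\tau^{\Delta^k})_k$. Distinct monomials go to distinct powers of $\tau$. For $0<\tau\leq\tau_0$ the lowest term dominates the rest, because $2^\Delta\tau/(1-\tau)<1$. So each polynomial has a constant non-zero sign on $\gamma((0,\tau_0])$. This arc therefore lies either in the interior of $\cZ$ or outside $\cZ$. As it tends to $0$, we get $\gamma(\tau_0)\in\cZ$ if and only if $\cF_n(G)$ has an interior point.
\end{proof}

\begin{theorem}\label{thm:complexity}
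The following statements hold for colored graphs $G$ on $m$ vertices. They remain true for connected graphs with a single vertex color.
\begin{enumerate}
\item For every fixed $n\geq1$, and also when $n$ is part of the input, deciding $\mlt(G)>n$ is $\ER$-complete.
\item Deciding $\mlt(G)=\gcr(G)$ is $\ER$-complete.
\item For every fixed $0<\varepsilon<1$, it is $\ER$-hard to distinguish $\mlt(G)\geq m^{1-\varepsilon}$ from $\mlt(G)=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The entries of $U_0,\dots,U_M$ arise from $1/2$ by polynomially many squarings. Hence Proposition~\ref{prop:witness} expresses $\mlt(G)>n$, for $n\leq m$, by an existential sentence of polynomial length. For $n>m$ the answer is no. The condition $\gcr(G)\leq n$ is also existential: there are an $X$ and a left inverse of $K\mapsto KX$. By \eqref{eq:chain}, $\mlt(G)=\gcr(G)$ if and only if some $n\in[m]$ satisfies $\gcr(G)\leq n$ and $\mlt(G)>n-1$. So the problems in (1) and (2) lie in $\ER$.

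Hardness follows from Theorem~\ref{thm:main}, with $g=n+1$ for (1) and $g=2$ for (2). For (3), take $g=(300q)^{\lceil1/\varepsilon\rceil}$. Then \eqref{eq:size} gives $m\leq g^{1+\varepsilon}$, so $g\geq m^{1-\varepsilon}$.
\end{proof}

\subsection{Limits of sampling}

The numerical approach of \cite[Section 4]{HKS} estimates the MLT by testing random samples. The next result shows, with no complexity assumption, that doubly exponentially many trials may be needed to see a single failure, even if every test is exact.

\begin{proposition}\label{prop:rare}
For each $g\geq2$ there is a constant $c_g$ with the following property. For every $k\geq1$, there is a connected graph $G$ with one vertex color, $O(gk)$ vertices and $\mlt(G)=g$, for which the MLE from a single standard Gaussian observation exists with probability at least $1-c_g2^{-2^{k-1}}$.
\end{proposition}

\begin{proof}
Take $G=G(\Psi,g)$ for the repeated squaring system
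\[
a_0+a_0<o,\qquad o\,a_{i+1}<a_i^2\quad(0\leq i<k),\qquad b+w<o,\qquad b+a_k>o.
\]
It is feasible: take $o=1$, choose the $a_i$ in turn, and put $b=1-a_k/2$ and $w=a_k/4$. So $\mlt(G)=g$. Every positive solution satisfies $b+a_k-o<a_k<2^{-2^k}o$.

Let $j$ index the last inequality. Outside a null set, each $x\in\cF_1(G)$ has an obstruction as in Proposition~\ref{prop:sound}. By \eqref{eq:sound}, \eqref{eq:gap} and $|o|\leq1$,
\[
\tfrac12(1-\beta_j(x))\leq(1-\beta_j(x))h(A_j)\leq h(A_j)-h(B_j)=|b|+|a_k|-|o|<2^{-2^k}.
\]
Put $\theta=\|\xi_j'\|^2/\|\xi_j\|^2$. Then $(2\theta-1)^2=1-\beta_j(x)^2\leq2(1-\beta_j(x))$, so $|\theta-\frac12|<2^{-2^{k-1}}$. The pattern $A_j$ is a cube, so each side of $\widehat A_j$ has $8g$ vertices. For a standard Gaussian $x$, the variable $\theta$ therefore has the $\mathrm{Beta}(4g,4g)$ distribution, whose density is bounded in terms of $g$.
\end{proof}

\section{A combinatorial approach to vertex-colored graphs}

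The graphs $G(\Psi,g)$ repeat edge colors. In this section we show that, without such repetitions, the case of one observation has a complete combinatorial answer.

\subsection{When one observation suffices}

For a set $S$ of vertex colors, let $G[S]$ be the subgraph induced by the vertices with colors in $S$. An isolated vertex counts as a bipartite connected component. For a family $\cJ$ of components, let $\lambda(\cJ)$ be the set of vertex colors that occur in its members.

\begin{definition}
A non-empty family $\cJ$ of bipartite components of $G[S]$ is \emph{deficient} if $|\lambda(\cJ)|\leq|\cJ|$. The set $S$ is \emph{expanding} if it is non-empty and $G[S]$ has no deficient family.
\end{definition}

\begin{theorem}\label{thm:vertex}
Let $G$ be a colored graph whose edges have distinct colors. Then $\mlt(G)=1$ if and only if no set of vertex colors is expanding. This can be decided in polynomial time.
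\end{theorem}

\begin{proof}
\emph{Suppose that $S$ is expanding.} Obstructions on $G[S]$ extend by zero, so we may assume $G=G[S]$. There are no isolated vertices. We use rescaled Laplacians; compare \cite[Lemma 3.5]{BDG}. For positive edge weights $\omega$, let $L(\omega)$ be the weighted Laplacian, with diagonal entries $d_i>0$. For $a\in\R_{>0}^S$, put
\[
x_i=(d_i/a_{\lambda(i)})^{1/2},\qquad K=\operatorname{diag}(x)^{-1}L(\omega)\operatorname{diag}(x)^{-1}.
\]
Then $K$ is PSD, $Kx=0$ and $K_{ii}=a_{\lambda(i)}$, so $x\in\cF_1(G)$. To prove $\mlt(G)\geq2$, it suffices to show that $(\omega,a)\mapsto(\log d_i-\log a_{\lambda(i)})_i$ is a submersion at some point.

A vector $y$ orthogonal to the image of the differential satisfies
\[
y_i/d_i+y_j/d_j=0\quad\text{for all edges }ij,\qquad \sum_{\lambda(i)=c}y_i=0\quad\text{for all }c\in S.
\]
By the first condition, $y$ vanishes on non-bipartite components. On a bipartite component $\Gamma$, it equals $\mu_\Gamma d_i$ on one side $\Gamma'$ and $-\mu_\Gamma d_i$ on the other. The second condition becomes $\sum_\Gamma\mu_\Gamma b_\Gamma(\omega)=0$, where
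\[
b_\Gamma(\omega)=\sum_{ij\in E(\Gamma),\ i\in\Gamma'}\omega_{ij}\,(e_{\lambda(i)}-e_{\lambda(j)})\in\R^S.
\]
It remains to make these vectors linearly independent.

Rado's theorem \cite{Rado} says that finitely many sets of vectors have linearly independent representatives if any $k$ of the sets together span a space of dimension at least $k$. Given a family $\cJ$ of bipartite components, form the graph on $\lambda(\cJ)$ with an edge $\lambda(i)\lambda(j)$ for each edge $ij$ in a member of $\cJ$. Its connected components partition $\cJ$ into subfamilies $\cJ'$. The corresponding vectors $e_{\lambda(i)}-e_{\lambda(j)}$ span a space of dimension $\sum_{\cJ'}(|\lambda(\cJ')|-1)\geq|\cJ|$. So we can choose one edge in each $\Gamma$ with independent vectors. The $b_\Gamma(\omega)$ are independent when $\omega$ is the indicator vector of these edges, and hence for generic positive $\omega$.

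\emph{Suppose that no set is expanding.} Starting with all vertex colors, we maintain a set $S$ such that, for generic $x$, every obstruction for $x$ is supported on $G[S]$. While $S$ is non-empty, choose an inclusion-minimal deficient family $\cJ$. Minimality gives $|\lambda(\cJ)|=|\cJ|$. By Hall's theorem, there is a bijection $\cJ\to\lambda(\cJ)$ that assigns to each component one of its own colors.

Let $K$ be an obstruction for $x$, with diagonal entries $a_{\lambda(i)}$. For $\Gamma\in\cJ$ with sides $\Gamma',\Gamma''$, the edge terms cancel in
\[
0=\sum_{i\in\Gamma'}x_i(Kx)_i-\sum_{i\in\Gamma''}x_i(Kx)_i=\sum_{i\in\Gamma'}a_{\lambda(i)}x_i^2-\sum_{i\in\Gamma''}a_{\lambda(i)}x_i^2.
\]
This is a square linear system in the $a_c$, $c\in\lambda(\cJ)$. Its determinant is a non-zero polynomial in $x$: it equals $\pm1$ when $x$ is the indicator vector of one vertex of the assigned color in each component. So these $a_c$ vanish for generic $x$. As $K$ is PSD, the corresponding rows vanish, and we replace $S$ by $S\setminus\lambda(\cJ)$. The process ends with $S=\emptyset$, so $\mlt(G)=1$.

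\emph{Running time.} On any input, this process either empties $S$ or stops at an expanding set, so it decides whether $\mlt(G)=1$. By Hall's theorem, a family of bipartite components has no deficient subfamily if and only if, for each $c\in S$, its members can be assigned distinct colors of their own other than $c$. This is a matching test. Deleting components one at a time, as long as a deficient subfamily remains, produces a minimal deficient family.
\end{proof}

\begin{example}
With one vertex color and distinct edge colors, $\mlt(G)=1$ if and only if $G$ has a bipartite component. For instance, a clique on $m-1$ vertices together with an isolated vertex has $\mlt(G)=1$. For $n=\gcr(G)$, the bound $\dim\LG\leq nm-\binom n2$ of \cite[Theorem 3.3]{HKS} gives $\binom{m-n+1}2\leq2m-2$. Hence $\gcr(G)>m-2\sqrt m$.
\end{example}

\subsection{Cycles with equally colored vertices}

It is conjectured in \cite[Conjecture 3.27]{HKS} that odd cycles with one vertex color have $\mlt=1$. The triangle with distinct edge colors is already listed with threshold $2$ in \cite[Table 2]{HKS}. The same happens for every odd length, and there are no other exceptions.

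\begin{corollary}\label{cor:cycles}
Let $G$ be an $m$-cycle with one vertex color and any edge coloring. If $m$ is odd and the edge colors are distinct, then $\mlt(G)=2$. In all other cases, $\mlt(G)=1$.
\end{corollary}

\begin{proof}
With distinct edge colors, Theorem~\ref{thm:vertex} shows that $\mlt(G)=1$ exactly for even $m$. Also $\gcr(G)\leq2$: the equation $Ke_1=0$ forces the diagonal and the edges at vertex $1$ to vanish, and $K(1,\dots,1)^t=0$ then does the same for the remaining path. Merging edge colors shrinks $\LG$, so only odd cycles with two edges $e,f$ of the same color remain.

Let $x$ have no zero entry, and let $K$ be any symmetric matrix with unit diagonal that is supported on the cycle. With $\omega_{ij}=-K_{ij}x_ix_j$, the equation $Kx=0$ says that the two weights at each vertex $i$ sum to $x_i^2$. On an odd cycle this system has a unique solution. Thus $K_e$ and $K_f$ are rational functions of $x$. At the positive $x$ given by weight $2$ on $e$ and weight $1$ elsewhere, $K_e=-2/3$ and $|K_f|\leq1/2$. So $K_e\neq K_f$ for generic $x$, and a generic $x$ has no obstruction in $\LG$.
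\end{proof}

\section{Discussion}

Theorem~\ref{thm:complexity} settles the complexity of two problems left open in \cite{HKS}. Unless $\mathrm P=\ER$, which would imply $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm computes the MLT of a CGGM or approximates it within a factor $m^{1-\varepsilon}$. Under the same assumption, no condition on the coloring that can be tested in polynomial time characterizes $\mlt(G)=\gcr(G)$. The same conclusions hold for randomized algorithms unless $\ER\subseteq\mathrm{BPP}$. These are worst-case statements, and Theorem~\ref{thm:vertex} shows that natural subclasses can behave much better.

\begin{itemize}
\item \textbf{Direction for future work 1.} Extend Theorem~\ref{thm:vertex} to two or more observations, or show that vertex colors alone then lead to hardness.
\item \textbf{Direction for future work 2.} Determine the exact complexity of the MLT for uncolored graphs, a question raised in \cite{BDG}. Our construction needs both a common diagonal entry and repeated edge colors, so it does not apply to that case.
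\end{itemize}

\end{document}
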